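# Sharp variance bounds for spherical-radial sampling of convex chance constraints: rays, lines, and extremal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case variance of two Monte Carlo estimators for the Gaussian probability $p$ of a closed convex set in $\mathbb R^n$, $n\ge2$, with the mean in its interior. The first is the usual spherical-radial estimator, which integrates along a random ray. Henrion, Stadler and Wechsung bounded its variance in terms of $p$ and the smallest and largest radii of the set. We find the best possible bound in these data. The second estimator integrates along the whole line through the mean, which in linear and bilinear PDE control needs no further PDE solve. Our main result is that, in every dimension and for every $p\in[0.95,1)$, a symmetric slab maximizes its variance among all convex sets of probability $p$, symmetric or not. For fixed $n$ and $p\to1$, this maximum is asymptotically half the variance of the ray estimator on a half-space, and $2^{-(n+1)/2}$ times the earlier bound for that set.

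## 1. Introduction

Optimization with joint chance constraints requires many evaluations of the probability of a convex set. When a PDE defines the set, each sample costs a PDE solve, so the variance per sample determines the work. The set changes with the control and its shape is rarely known. It is therefore useful to have variance bounds that hold for all convex sets. We give such bounds for the spherical-radial decomposition (SRD), together with sets that attain them.

### 1.1. Problem statement

After an affine change of variables, the uncertain parameter is a standard Gaussian vector $\boldsymbol\zeta=\tau\boldsymbol\theta$ in $\mathbb R^n$, $n\ge 2$. Here $\boldsymbol\theta$ is uniform on $\mathbb S^{n-1}$, and the independent radius $\tau$ has the chi distribution function $F$. Let $C\ne\mathbb R^n$ be closed and convex, with the origin in its interior. Denote its gauge by $\|\cdot\|_C$, which need not be even, and set
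$$p=\mathbb P(\boldsymbol\zeta\in C),\qquad q=1-p,\qquad \rho(\boldsymbol v)=1/\|\boldsymbol v\|_C\quad(\boldsymbol v\in\mathbb S^{n-1}).$$
The extreme values of $\rho$ are $\rho^{\inf}>0$ and $\rho^{\sup}\le\infty$. With $\psi(a)=1-F(1/a)$ and $\psi(0)=0$, both
$$Z_{\rm ray}=\psi(\|\boldsymbol\theta\|_C),\qquad Z_{\rm line}=\tfrac12\big[\psi(\|\boldsymbol\theta\|_C)+\psi(\|-\boldsymbol\theta\|_C)\big]$$
are unbiased estimators of $q$. We ask how large their variances $V_{\rm ray}$ and $V_{\rm line}$ can be.

### 1.2. Related literature

Directional sampling and the use of opposite directions are classical; see Deák [3] and Bjerager [2]. The bound $V_{\rm ray}\le pq$ is recorded in [15]. The closest earlier result is due to Henrion, Stadler and Wechsung [6, Sec. 3.2], who proved
$$V_{\rm ray}\le\min\big\{q\,(p-F(\rho^{\inf})),\ p\,(F(\rho^{\sup})-p)\big\}.\tag{1.1}$$
They also gave a bound proportional to $(\rho^{\sup}-\rho^{\inf})^2$. Wang and Stadler [16] showed that the advantage over standard Monte Carlo is $O(n^{-1/2})$ when redundant dimensions are added, and they introduced a hybrid method for infinite-dimensional uncertainty.

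Our geometric tool is a spherical version of the Gaussian S-inequality of Latała and Oleszkiewicz [9], which compares dilations of symmetric convex sets with dilations of slabs. Related spherical questions were settled for $n\le3$ by Sudakov and Zalgaller [14] and posed for general $n$ in [8, Sec. 5]. We have no published reference for the version needed here, so the appendix proves it. The idea of bounding the product of inradius and perimeter comes from [9]. Applying the Heintze–Karcher volume estimate [5] to a minimizer is Gromov's method [4]. Lemma 3.2 is an analogue of the convexity of two-sided Gaussian chance constraints [10].

### 1.3. Contributions, limitations and overview

There are three *contributions*. (1) We replace (1.1) by the exact maximum of $V_{\rm ray}$ for given $n$, $p$, $\rho^{\inf}$ and $\rho^{\sup}$ (Theorem 2.2). (2) We find the exact maximum of $V_{\rm line}$ over all convex sets of given probability $p\ge0.95$, in every dimension $n\geq2$ (Theorem 3.1). This is the main result. Inequalities for symmetric convex sets do not apply to it directly, because averaging opposite rays need not produce the estimator of a convex set. (3) For chance constraints with level at least $0.95$, we deduce an error bound valid at every feasible control (Corollary 4.1).

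The results have *limitations*. They concern finite-dimensional Gaussian uncertainty and independent directions. The threshold $0.95$ comes from the proof, and we do not know whether any threshold is necessary. We do not classify all cases of equality.

As an *overview*, Section 2 treats rays, Section 3 treats lines, and Section 4 applies the results to optimal control. The appendix contains the spherical inequality and two one-dimensional estimates.

### 1.4. Examples

For $0<q\le1$, define
$$h(q)=\Phi^{-1}(1-q/2),\qquad m(q)=\mathbb P\big(\chi^2_n>h(q)^2+\chi^2_{n-1}\big),\qquad M(q)=2\int_0^q m(t)\,dt,$$
where the two chi-square variables are independent.

**Example 1.1 (Slab).** The slab $S_q=\{|z_1|\le h(q)\}$ has failure probability $q$. Both estimators equal
$$Z_q^*=\psi\big(|\theta_1|/h(q)\big).$$
If $\tau'$ is an independent copy of $\tau$, then
$$\mathbb E (Z_q^*)^2=\mathbb P\big(\min(\tau,\tau')|\theta_1|>h(q)\big)=2\,\mathbb P\big(|\zeta_1|>h(q),\ \tau'>|\boldsymbol\zeta|\big)=M(q).$$
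For fixed $n$ and $q\to0$, dominated convergence gives $m(q)\sim2^{-(n-1)/2}\,\mathbb P(\chi_n^2>h(q)^2)$. The standard tail asymptotics then yield
$$M(q)-q^2\sim\frac{\sqrt\pi}{\Gamma(n/2)}\;q^2\Big(\frac12\log\frac1q\Big)^{(n-1)/2}.\tag{1.2}$$

**Example 1.2 (Half-space).** For a half-space with $q<1/2$, the same calculation gives $V_{\rm ray}=M(2q)/2-q^2$. This exceeds $M(q)-q^2$ because $m$ is increasing. As $q\to0$, it is asymptotic to twice (1.2), while the right side of (1.1) is asymptotic to $2^{(n+1)/2}$ times (1.2).

### 1.5. Notation glossary

We write $\sigma$ for the law of $\boldsymbol\theta$ and $\Phi$ for the standard normal distribution function. Further,
$$T(s)=\mathbb P(\chi_n^2>s),\qquad s_0=n+1,\qquad a_0=s_0^{-1/2},\qquad \psi_0=\psi(a_0)=T(s_0).$$
The median of $\chi_n^2$ is below its mean, so $\psi_0<1/2$. For bounded random variables, $Z\preceq Z'$ means that $\mathbb E\phi(Z)\le\mathbb E\phi(Z')$ for every convex $\phi$.

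## 2. Sharp variance bound for sampling along rays

We use the crossing criterion of Karlin and Novikoff [7]. Suppose that $Z$ and $Z'$ are bounded and have equal means. If $\mathbb P(Z\le t)-\mathbb P(Z'\le t)$ is nonpositive to the left of some point and nonnegative to its right, then $Z\preceq Z'$. The same holds with strict inequalities inside the probabilities.

**Lemma 2.1.** *The function $f_C(\boldsymbol v)=\arccos(\rho^{\inf}\|\boldsymbol v\|_C)$ is $1$-Lipschitz for the geodesic distance $d$ on $\mathbb S^{n-1}$.*

*Proof.* The function $\rho^{\inf}\|\cdot\|_C$ is a supremum of linear forms $\langle\boldsymbol b,\cdot\rangle$ with $|\boldsymbol b|\le1$. The squared spherical gradient of $\arccos\langle\boldsymbol b,\boldsymbol v\rangle$ is $(|\boldsymbol b|^2-\langle\boldsymbol b,\boldsymbol v\rangle^2)/(1-\langle\boldsymbol b,\boldsymbol v\rangle^2)\le1$. Hence $f_C$ is an infimum of $1$-Lipschitz functions. ∎

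If $\rho^{\inf}=\rho^{\sup}$, the variance is zero. Otherwise put $b=\arccos(\rho^{\inf}/\rho^{\sup})$, fix a unit vector $\boldsymbol e$, and define for $0\le\beta\le\pi-b$
$$C^\beta=\big\{\boldsymbol z:\ |\boldsymbol z|\le\rho^{\sup},\ \ \langle\boldsymbol z,\boldsymbol v\rangle\le\rho^{\inf}\text{ for all }\boldsymbol v\in\mathbb S^{n-1}\text{ with }d(\boldsymbol v,\boldsymbol e)\le\beta\big\}.$$
This convex set has the same extreme radii as $C$, and $f_{C^\beta}=\min\{b,(d(\cdot,\boldsymbol e)-\beta)_+\}$.

**Theorem 2.2.** *Let $\rho^{\inf}<\rho^{\sup}$. There is a unique $\beta\in[0,\pi-b]$ with $\mathbb P(\boldsymbol\zeta\in C^\beta)=p$, and $Z_{\rm ray}(C)\preceq Z_{\rm ray}(C^\beta)$. In particular,*
$$V_{\rm ray}\le\frac{1}{\int_0^\pi\sin^{n-2}t\,dt}\int_0^\pi F\Big(\frac{\rho^{\inf}}{\cos\min\{b,(t-\beta)_+\}}\Big)^2\sin^{n-2}t\,dt-p^2,\tag{2.1}$$
*with equality for $C^\beta$.*

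*Proof.* Let $f_C$ take the values $0$ and $b$ at $\boldsymbol v_0$ and $\boldsymbol v_1$. By Lemma 2.1,
$$(b-d(\cdot,\boldsymbol v_1))_+\le f_C\le\min\{b,d(\cdot,\boldsymbol v_0)\}.$$
Up to rotations, the outer functions are $f_{C^{\pi-b}}$ and $f_{C^0}$. The probability of $C^\beta$ is continuous and strictly decreasing in $\beta$, so the required $\beta$ exists and is unique.

For $0<t<t'\le b$, the set $\{f_{C^\beta}<t\}$ is a cap of radius $\beta+t$. The set $\{f_C<t'\}$ contains the $(t'-t)$-neighborhood of $\{f_C<t\}$. By Lévy's isoperimetric inequality, caps have the smallest neighborhoods among sets of given measure. Thus $\sigma(f_C<t)>\sigma(f_{C^\beta}<t)$ implies $\sigma(f_C<t')\ge\sigma(f_{C^\beta}<t')$. The crossing criterion now applies to $1-Z_{\rm ray}=F(\rho^{\inf}/\cos f_C)$. ∎

Since (2.1) is attained, it implies both bounds of [6]. It is strictly smaller than (1.1), because equality in (1.1) requires an estimator with at most two values.

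## 3. Sharp variance bound for sampling along lines

**Theorem 3.1.** *Let $n\ge2$, and let $C\subset\mathbb R^n$ be closed and convex with $p=1-q<1$.*

*(a) If $p\ge0.95$, then*
$$V_{\rm line}\le M(q)-q^2,$$
*with equality for the slab $S_q$.*

*(b) If $C$ contains the centered ball of radius $\sqrt{n+1}$, in particular if $p\ge\Phi(\sqrt{n+1})$, then $Z_{\rm line}\preceq Z_q^*$.*

For $p>1/2$, separation by half-spaces shows that $C$ contains the centered ball of radius $\Phi^{-1}(p)$. So the origin is an interior point in both parts.

To prove the theorem, we extend the estimator to $\mathbb R^n$ and show that its sublevel sets are convex up to the level $\psi_0$. Above that level we enlarge it, so that it can be compared with a slab. We then show that the enlargement raises the second moment by at least as much as it raises the slab bound.

### 3.1. Convexity of the sublevel sets

The function $\psi$ is convex only on $[0,a_0]$. In the next lemma, one of its two arguments may lie beyond this interval.

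**Lemma 3.2.** *For $0<y\le\psi_0$, the set $\{(a,a')\in[0,\infty)^2:\psi(a)+\psi(a')\le2y\}$ is convex.*

*Proof.* Since $2y<1$, the set lies under the graph of a continuous decreasing function on a bounded interval. By implicit differentiation, this function is concave if
$$\frac{\psi''(a)}{\psi'(a)^2}+\frac{\psi''(a')}{\psi'(a')^2}\ge0$$
along its graph. Put $s=a^{-2}$. Then $\psi(a)=T(s)$, and for a constant $c_n>0$,
$$a\psi'(a)=g(s):=c_ns^{n/2}e^{-s/2},\qquad T'(s)=-\frac{g(s)}{2s},\qquad \frac{\psi''(a)}{\psi'(a)^2}=\omega(s):=\frac{s-s_0}{g(s)}.\tag{3.1}$$
It suffices to show that $\omega(s)+\omega(s')<0$ implies $T(s)+T(s')>2\psi_0$.

With $\ell=s-s_0$, we have $\omega'=(\ell^2+3\ell+2s_0)/(2sg)>0$. So $\omega$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, and for $\ell\neq0$,
$$-\frac{dT}{d\omega}=\frac1{\omega^2\,(1+3/\ell+2s_0/\ell^2)}.\tag{3.2}$$
For $\lambda>0$, let $s_\pm=\omega^{-1}(\pm\lambda)$ and $\ell_\pm=|s_\pm-s_0|$. Write $s_-=s_0e^{-t}$. Then
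$$\frac{\omega(s_0e^t)}{|\omega(s_0e^{-t})|}=\exp\big(t-nt+s_0\sinh t\big)>1.$$
Hence $s_+<s_0e^t$, which gives $1/\ell_--1/\ell_+<1/s_0$. Consequently,
$$\Big(\frac3{\ell_+}+\frac{2s_0}{\ell_+^2}\Big)-\Big(-\frac3{\ell_-}+\frac{2s_0}{\ell_-^2}\Big)=\Big(\frac1{\ell_+}+\frac1{\ell_-}\Big)\Big(3-\frac{2s_0}{\ell_-}+\frac{2s_0}{\ell_+}\Big)>0.$$
By (3.2), $T(s_+)+T(s_-)$ increases with $\lambda$, starting from $2\psi_0$. Thus $T(s)+T(s')\ge2\psi_0$ whenever $\omega(s)+\omega(s')=0$. The required implication follows because $T\circ\omega^{-1}$ is strictly decreasing. ∎

Define the even continuous function
$$G(\boldsymbol z)=\psi^{-1}\Big(\tfrac12\big[\psi(\|\boldsymbol z\|_C)+\psi(\|-\boldsymbol z\|_C)\big]\Big),$$
so that $Z_{\rm line}=\psi(G(\boldsymbol\theta))$.

**Lemma 3.3.** *The set $\{G\le a\}$ is convex for $0<a\le a_0$. Moreover, $G(t\boldsymbol z)\le tG(\boldsymbol z)$ for all $t\ge1$ and $\boldsymbol z\in\mathbb R^n$.*

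*Proof.* The first claim follows from Lemma 3.2, since the gauge is convex and $\psi$ is increasing.

For the second, define $\Gamma_0(\psi(a))=a\psi'(a)$, with $\Gamma_0(0)=0$. By (3.1), $\Gamma_0'(T(s))=s-n$. As $T$ decreases, $\Gamma_0$ is concave. Therefore
$$t\frac{d}{dt}\psi(G(t\boldsymbol z))=\frac12\sum_\pm\Gamma_0\big(\psi(t\|\pm\boldsymbol z\|_C)\big)\le\Gamma_0\big(\psi(G(t\boldsymbol z))\big).$$
If $G(\boldsymbol z)>0$, this says that $t\,\frac{d}{dt}G(t\boldsymbol z)\le G(t\boldsymbol z)$, and we integrate. If $G(\boldsymbol z)=0$, then $G(t\boldsymbol z)=0$. ∎

### 3.2. Comparison with the slab

The following two statements are proved in the appendix.

**Proposition 3.4.** *Let $D\subset\mathbb R^n$ be a symmetric closed convex neighborhood of the origin, and let $r,h>0$. If $\mathbb P(r\boldsymbol\theta\in D)<\mathbb P(r|\theta_1|\le h)$, then $\mathbb P(r'\boldsymbol\theta\in D)\le\mathbb P(r'|\theta_1|\le h)$ for all $r'\ge r$.*

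**Lemma 3.5.** *For $n\ge2$, the function $m(q)/q$ is decreasing on $(0,1]$, and $m(q)\le\psi_0$ for $q\le0.05$.*

*Proof of Theorem 3.1.* Let $K=\{G\le a_0\}$. Define $\widehat G=G$ on $K$ and $\widehat G=a_0\|\cdot\|_K$ outside $K$. If $t=\|\boldsymbol z\|_K>1$, Lemma 3.3 gives $G(\boldsymbol z)\le tG(\boldsymbol z/t)\le ta_0$. Thus $\widehat G\ge G$.

Consider the sets
$$D_r=r\,\{\widehat G\le1/r\},\qquad r>0.$$
They equal $K/a_0$ for $r\le1/a_0$ and $r\{G\le1/r\}$ for $r\ge1/a_0$. By Lemma 3.3, they are symmetric closed convex neighborhoods of the origin, and $D_{r'}\subset D_r$ for $r'\ge r$.

Put
$$\widehat Z=\psi(\widehat G(\boldsymbol\theta)),\qquad W=\widehat Z-Z_{\rm line}\ge0,\qquad \varepsilon=\mathbb EW.$$
Then $\mathbb E\widehat Z=q+\varepsilon<1$. For $y=\psi(1/r)$,
$$\mathbb P(\widehat Z\le y)-\mathbb P(Z^*_{q+\varepsilon}\le y)=\mathbb P(r\boldsymbol\theta\in D_r)-\mathbb P\big(r|\theta_1|\le h(q+\varepsilon)\big).$$
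Suppose this difference is negative at some $r$. Proposition 3.4 and the inclusion $D_{r'}\subset D_r$ make it nonpositive for all $r'\ge r$, that is, for all smaller $y$. The crossing criterion gives
$$\widehat Z\preceq Z^*_{q+\varepsilon}.\tag{3.3}$$
Under the assumption of (b), we have $G\le a_0$ on the sphere. Then $W=0$, and (3.3) proves (b).

For (a), note that $W>0$ implies $Z_{\rm line}>\psi_0$. By Markov's inequality, $\mathbb P(W>0)\le q/\psi_0$. The Cauchy–Schwarz inequality then gives $\mathbb EW^2\ge\psi_0\varepsilon^2/q$. With (3.3), we obtain
$$\mathbb EZ_{\rm line}^2=\mathbb E\widehat Z^2-2\,\mathbb E[Z_{\rm line}W]-\mathbb EW^2\le M(q+\varepsilon)-2\psi_0\varepsilon-\frac{\psi_0\varepsilon^2}q.$$
On the other hand, Lemma 3.5 gives $m(t)\le\psi_0t/q$ for $t\ge q$. Hence
$$M(q+\varepsilon)-M(q)\le\frac{2\psi_0}q\int_q^{q+\varepsilon}t\,dt=2\psi_0\varepsilon+\frac{\psi_0\varepsilon^2}q.$$
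Together these show $\mathbb EZ_{\rm line}^2\le M(q)$. Example 1.1 gives equality for the slab. ∎

## 4. Application to the control problem

In the linear and bilinear problems of [6], the state for a fixed control $u$ has the form $y_0^u+L_u\boldsymbol\zeta$, with $L_u:\mathbb R^n\to L^2(\mathcal D)$ linear. The set
$$C(u)=\{\boldsymbol z:\ \underline y\le y_0^u+L_u\boldsymbol z\le\overline y\ \text{ a.e. in }\mathcal D\}$$
is closed and convex. Let $\varphi(u)$ be its probability. One PDE solve gives $L_u\boldsymbol v$, and hence both $\rho(\boldsymbol v)$ and $\rho(-\boldsymbol v)$.

**Corollary 4.1.** *Let $n\ge2$ and $0<\bar q\le0.05$. Let $\tilde\varphi_N(u)$ be the average of $N$ independent copies of $1-Z_{\rm line}$ for $C(u)$. Every control with $\varphi(u)\ge1-\bar q$ satisfies*
$$\mathbb E\big(\tilde\varphi_N(u)-\varphi(u)\big)^2\le\frac{M(\bar q)-\bar q^2}{N}.$$

*Proof.* The case $\varphi(u)=1$ is trivial. By Theorem 3.1, it remains to show that $M(q)-q^2$ increases on $(0,0.05]$, that is, $m(q)\ge q$. Write $h=h(q)>1.95$. By (B.1) below and the Gaussian tail bound,
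$$m(q)\ge e^{-h^2/2}m(1)\ge\tfrac12e^{-h^2/2}\ge\sqrt{2/\pi}\;h^{-1}e^{-h^2/2}\ge q.\qquad∎$$

## Appendix A. Dilations on the sphere

Put $k=n-2$ and $j=k-1$. Symmetric subsets of the sphere are identified with subsets of $\mathcal M=\mathbb S^{n-1}/\{\pm1\}$. We divide both the volume $|\cdot|$ and the perimeter $\operatorname{Per}$ on $\mathcal M$ by the area of $\mathbb S^k$. The open ball $O_a$ of radius $a<\pi/2$ about a fixed point then has perimeter $\sin^ka$ and volume $v(a)=\int_0^a\sin^kt\,dt$.

Define $R$ and $\mu$ by
$$R(v(\alpha))=\cot\alpha\,\sin^k\alpha\quad(0<\alpha<\pi/2),\qquad \mu(\cot\beta)=\frac{v(\beta)}{\sin^k\beta}\quad(0<\beta<\pi).$$
Differentiation and a substitution give
$$(1+x^2)\mu'(x)=kx\mu(x)-1\quad(x\in\mathbb R),\qquad \mu(x)=\int_0^1\frac{t^k\,dt}{\sqrt{1+x^2-t^2}}\quad(x>0).\tag{A.1}$$
On $(0,\infty)$, therefore, $\mu$ decreases and $x\mu(x)$ increases to $1/(k+1)$.

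**Lemma A.1.** *Let $k\ge2$ and $2/(k+1)\le\delta<1$. Put $\gamma=1-\delta$ and $\epsilon=k\delta-1$. For $y>0$ with $k\gamma y^2>\epsilon$, set $x=\sqrt{(k\gamma y^2-\epsilon)/j}$ and $z=\gamma y-\delta/y$. Then*
$$\Psi:=k\delta\,\frac yx\,\mu(x)-\mu(y)-\epsilon\mu(z)\ge0.$$

*Proof.* We differentiate in $y$, keeping $\delta$ fixed. Let
$$Y=y^2,\qquad D=\gamma^2Y+\delta^2,\qquad b=\delta(\epsilon+\delta),\qquad Q=k\delta^2jx^2-\epsilon D=Q_1Y-Q_0.$$
The coefficients satisfy
$$0<Q_1=\gamma(k^2\delta^2-\epsilon\gamma)\le k^2\delta^2,\qquad Q_0=(k+1)\epsilon\delta^2\ge(k-1)\delta^2.$$
We also have
$$j(1+x^2)=k\gamma(1+Y),\qquad \frac{z'}{1+z^2}=\frac{\gamma Y+\delta}{D(1+Y)},\qquad \frac{kzz'}{1+z^2}=\frac{ky}{1+Y}-\frac{k\delta^2}{yD}.$$
For $w_1=(x/y)(1+x^2)^{-k/2}$, these identities and (A.1) give
$$\frac{(w_1y\mu(x)/x)'}{w_1}=-\frac Y{x^2(1+Y)},\qquad\frac{(w_1\mu(y))'}{w_1}=\frac{\epsilon\mu(y)}{jx^2y}-\frac1{1+Y},$$
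$$\frac{(w_1\mu(z))'}{w_1}=-\frac{Q\mu(z)}{jx^2yD}-\frac{\gamma Y+\delta}{D(1+Y)}.$$
Combining them,
$$(w_1\Psi)'=-\frac{\epsilon w_1}{jx^2yD}\,\Xi,\qquad \Xi:=by+D\mu(y)-Q\mu(z).$$
Since $w_1\Psi\to0$ as $y\to\infty$, it suffices to prove $\Xi\ge0$. This is clear where $Q\le0$.

On the half-line where $Q>0$, let $w_2=(1+z^2)^{-k/2}$. Using $Q-kb(\gamma Y-\delta)=D$ and $b+\gamma\delta=k\delta^2$, we obtain
$$\frac{Q^2}{w_2}\Big(\frac{w_2\Xi}Q\Big)'=\Big\{\big[(k-2)\delta^2Q_1-2\gamma^2Q_0\big]Y-k\delta^2Q_0\Big\}\frac{\mu(y)}y-\delta\big((k+2)\delta-2\big)Q_1Y-k\delta^2Q_0.$$
As $y\mu(y)\le1/(k+1)$ and $(k+2)\delta>2$, the right side is at most
$$\delta^4\Big[\frac{(k-2)k^2}{k+1}-k(k-1)\Big]<0.$$
Thus $w_2\Xi/Q$ decreases to its limit $0$ at infinity, and $\Xi\ge0$. ∎

**Lemma A.2.** *If $0<a<\pi/2$, $O_a\subset B\subset\mathcal M$ and $|B|<|\mathcal M|$, then $\operatorname{Per}(B)\ge\tan a\;R(|B|)$.*

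*Proof.* Write $|B|=v(\alpha)$, so that $a\le\alpha<\pi/2$. For $k=0$, we have $\operatorname{Per}(B)\ge1\ge\tan a\cot\alpha$. Let $k\ge1$, and suppose that
$$\lambda:=\inf_{a,B}\frac{\operatorname{Per}(B)}{\tan a\;R(|B|)}<1.$$

*Step 1: the infimum is attained.* Take a minimizing sequence along which $a$ and $\alpha$ converge. In a closed manifold, sets of vanishing volume have perimeter at least $1-o(1)$ times that of a Euclidean ball of the same volume [1]. Note also that $R(|B|)\sim|\mathcal M\setminus B|$ as $\alpha\to\pi/2$. We exclude four degenerate limits.

- If $\alpha\to0$, the quotient is at least $(1-o(1))\tan\alpha/\tan a\ge1-o(1)$.
- If $a\to0$ and $\alpha$ has a limit in $(0,\pi/2)$, the perimeter stays bounded below and the quotient diverges.
- If $\alpha\to\pi/2$ and $\lim a<\pi/2$, the quotient diverges because $\operatorname{Per}(B)\ge c\,|\mathcal M\setminus B|^{k/(k+1)}$.
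- If $a\to\pi/2$, let $\theta_1$ be the coordinate along the center of $O_a$. The field $\nabla(\theta_1^2/2)$ has divergence $1-n\theta_1^2$, and its length is at most $\cos a$ outside $O_a$. Hence $\operatorname{Per}(B)\cos a\ge(1-n\cos^2a)\,|\mathcal M\setminus B|$, and the quotient is at least $1-o(1)$.

Compactness and lower semicontinuity of the perimeter now give a minimizer $(a,B)$, and $\lambda>0$. Set
$$P=\operatorname{Per}(B),\quad y=\cot a,\quad Y=y^2,\quad\eta=y+1/y,\quad x_0=\cot\alpha,\quad X_0=x_0^2.$$
At the volume $|B|$, we have $R'=jX_0-1$ and $RR''=-2jX_0(1+X_0)$.

*Step 2: regularity and first variation.* The set $B$ minimizes $\operatorname{Per}-\lambda\tan a\,R(|\cdot|)$ among the admissible supersets of $O_a$. For any $B'$,
$$\operatorname{Per}(B'\cup O_a)\le\operatorname{Per}(B')+\operatorname{Per}(O_a)-\operatorname{Per}(B'\cap O_a)\le\operatorname{Per}(B')+c\,|O_a\setminus B'|.$$
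The last step is the divergence theorem for an extension of the unit normal of $O_a$ with length at most one. It follows that $\operatorname{Per}(B)\le\operatorname{Per}(B')+\Lambda|B\triangle B'|$ for a constant $\Lambda$ and all perturbations in small balls.

We use the standard regularity theory for such almost minimizers; see [11, Part III], [13], and [12] for the Riemannian setting. It gives an open representative of $B$ whose boundary $\Sigma$ has the following properties. Outside a closed set of zero area, $\Sigma$ is a $C^1$ hypersurface with Hölder normal and bounded weak mean curvature $H$, and so is locally a $W^{2,2}$ graph. Every point of $\Sigma$ touched by a ball from either side is regular, because a minimizing tangent cone in a half-space is flat.

Variations away from $\overline{O_a}$ show that the regular part of $\Sigma\setminus\partial O_a$ is smooth, with constant mean curvature
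$$H=kz:=\lambda\tan a\;R'(|B|)=\lambda(jX_0-1)/y.\tag{A.2}$$
On $\Sigma\cap\partial O_a$ the two hypersurfaces are tangent. There $H=ky$ almost everywhere, since second derivatives of $W^{2,2}$ functions agree almost everywhere on their coincidence set.

Let $\kappa P$ be the area of $\Sigma\cap\partial O_a$. Vary both $B$ and $a$ by a flow that is supported near $\partial O_a$ and carries $O_a$ to $O_{a+t}$. Since $(\log\tan)'(a)=\eta$, stationarity gives
$$\kappa k(y-z)=\eta.\tag{A.3}$$
In particular, $0<\kappa\le1$. With $\delta=1/(k\kappa)$ and $\gamma=1-\delta$, equation (A.3) reads $z=\gamma y-\delta/y$.

*Step 3: volume estimates.* Every point off $\Sigma$ lies on a minimizing normal geodesic from a regular point of $\Sigma$. We apply the area formula separately to the smooth part of $\Sigma\setminus\partial O_a$ and to the subset $\Sigma\cap\partial O_a$ of $\partial O_a$. Up to the cut distance, the Jacobian is $\prod_i(\cos t\pm\kappa_i\sin t)$, where the $\kappa_i$ are the principal curvatures and all factors are nonnegative. As in [5], the arithmetic–geometric mean inequality bounds it by $(\cos t\pm(H/k)\sin t)^k$.

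Integrating inward gives
$$|B|\le P\,[\kappa\mu(y)+(1-\kappa)\mu(z)].\tag{A.4}$$
For the $s$-neighborhood $B_s$ of $B$, with $s$ small, integrating outward gives
$$|B_s|\le v_+(s):=|B|+P\int_0^s\big[\kappa(\cos t+y\sin t)^k+(1-\kappa)(\cos t+z\sin t)^k\big]dt.$$
Since $B_s\supset O_{a+s}$, the coarea formula and the definition of $\lambda$ give, for almost every small $s$,
$$\frac d{ds}|B_s|=\operatorname{Per}(B_s)\ge\lambda\tan(a+s)\,R(|B_s|).$$
Hence $|B_s|\ge v_-(s)$, where $v_-'=\lambda\tan(a+s)R(v_-)$ and $v_-(0)=|B|$.

By (A.2) and (A.3), $v_\pm'(0)=P$ and $v_\pm''(0)=P(\eta+kz)$. Therefore $v_-'''(0)\le v_+'''(0)$, which reads
$$\Delta:=\frac{2\eta}y+3k\eta z+k^2z^2-\frac{2j\lambda^2X_0(1+X_0)}Y-j\big[kz^2+\eta(y+z)\big]+k\le0.\tag{A.5}$$

*Step 4: contradiction.* If $k=1$, then $z=-\lambda/y$ and $Y\Delta=(1-\lambda)(2-\lambda+3Y)>0$. This contradicts (A.5).

Let $k\ge2$, and put $X=\lambda X_0+(1-\lambda)/j$ and $x=\sqrt X$. By (A.2), $kzy=jX-1$. Equivalently, $j(1+X)=k\gamma(1+Y)$, so $\delta<1$. Since $X(1+X)>\lambda^2X_0(1+X_0)$, substitution in (A.5) gives
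$$0\ge Y\Delta>\frac jk(Y-X)\big[(k+1)(1+X)-k(1+Y)\big]=\frac{(1+Y)^2}j\,(k\delta-1)\big(2-(k+1)\delta\big).$$
As $k\delta\ge1$, it follows that $\delta>2/(k+1)$. Thus Lemma A.1 applies to these $x,y,z$. Using $x>\sqrt\lambda\,x_0$ and the two monotonicity properties after (A.1), we get
$$\frac{|B|}P=\frac{y\,\mu(x_0)}{\lambda x_0}\ge\frac{y\,\mu(\sqrt\lambda\,x_0)}{\sqrt\lambda\,x_0}>\frac{y\,\mu(x)}x\ge\kappa\mu(y)+(1-\kappa)\mu(z).$$
This contradicts (A.4). ∎

*Proof of Proposition 3.4.* The hypothesis implies that $r$ exceeds the inradius $w$ of $D$. By Lemma 2.1, $f_D$ is $1$-Lipschitz on $\mathcal M$. Center the balls $O_t$ at a zero of $f_D$. For $0<t<\pi/2$,
$$O_t\subset\{f_D<t\}=\{\boldsymbol v:(w/\cos t)\,\boldsymbol v\notin D\}.$$
Write the volume of this set as $v(\alpha(t))$. The coarea formula and Lemma A.2 give $\alpha'\ge\tan t\cot\alpha$ almost everywhere, as long as $\alpha<\pi/2$. Since $\alpha$ is nondecreasing, integration shows that $\cos\alpha(t)/\cos t$ is nonincreasing. This remains true once $\alpha=\pi/2$.

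For $r=w/\cos t$, we have $\mathbb P(r\boldsymbol\theta\in D)=\mathbb P(|\theta_1|\le\cos\alpha(t))$. The hypothesis gives $r\cos\alpha(t)<h$. By the monotonicity just proved, this inequality persists for all larger radii. ∎

## Appendix B. Proof of Lemma 3.5

For a constant $c_\nu'>0$,
$$e^{s/2}\,\mathbb P(\chi_\nu^2>s)=c_\nu'\int_0^\infty(s+t)^{\nu/2-1}e^{-t/2}\,dt.\tag{B.1}$$
This is nondecreasing in $s$ for $\nu\ge2$ and decreasing for $\nu=1$. Thus, as functions of $h=h(q)$, the product $e^{h^2/2}m(q)$ is nondecreasing and $e^{h^2/2}q$ is decreasing. This proves the first claim.

Let $c=3.84$, so that $c<h(0.05)^2$. Let $A\sim\chi_n^2$ and $U\sim c+\chi_{n-1}^2$ be independent. It remains to show $\mathbb P(A>U)\le T(s_0)$. We first check the low dimensions.

- For $n=2$, $\mathbb P(A>U)=2^{-1/2}e^{-c/2}<e^{-3/2}=T(3)$.
- For $n=3$, let $f$ be the density of $A$. Then $\mathbb P(A>U)=T(c)-\int_c^\infty f(s)e^{-(s-c)/2}ds\le T(c)-f(c)\le T(4)$.
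- For $n=4$, $\mathbb P(A>U)=2^{-3/2}(c/2+7/4)e^{-c/2}<0.2<\tfrac72e^{-5/2}=T(5)$.

Now let $n\ge5$. The claim is equivalent to
$$\mathbb P(U<A<s_0)\le\mathbb P(s_0<A<U).\tag{B.2}$$
We use the increasing bijection $s(t)=s_0t/(1-e^{-t})$ from $\mathbb R$ onto $(0,\infty)$, with $s(0)=s_0$. It satisfies $s(t)/s(-t)=e^t$ and $s(t)-s(-t)=s_0t$. Hence $E(t)=s(t)^{s_0/2}e^{-s(t)/2}$ is even, and it decreases for $t>0$. Also, for $t>0$,
$$\frac{s'(t)}{s'(-t)}=\frac{e^t-1-t}{e^{-t}-1+t}\ge e^{2t/3}.\tag{B.3}$$
Indeed, with $u=t/3$ this is the inequality $2\sinh u+\tanh u\ge3u$, which follows from $2\cosh u+\cosh^{-2}u\ge3$.

In the variable $t$, the densities of $A$ and $U$ are
$$f_A\propto E\,s^{-3/2}s',\qquad f_U\propto E\,s^{-2}s'\,(1-c/s)_+^{(n-3)/2}.$$
The function $s_0/s(t)=\int_0^1e^{-tu}du$ is log-convex, so $s'/s$ decreases. Therefore $f_A$ decreases on $(0,\infty)$. By (B.3), $f_A(-t)\le e^{5t/6}f_A(t)$. Chebyshev's integral inequality and $\sinh u\le ue^{u^2/6}$ now give
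$$\int_{-t}^0f_A\le\frac{e^{5t/6}-1}{5t/6}\int_0^tf_A\le e^{5t/12+t^2/30}\int_0^tf_A.\tag{B.4}$$

Suppose that $f_U(-t)>0$. The interval $[1/s(t),1/s(-t)]$ has length $(2\cosh t-2)/(s_0t)\ge t(1+t^2/12)/s_0$. Its midpoint is $\sinh t/(s_0t)\ge1/s_0$. Integrating the increasing convex function $\xi\mapsto c/(1-c\xi)$ over this interval gives
$$\frac{n-3}2\log\frac{1-c/s(t)}{1-c/s(-t)}\ge\frac{c(n-3)}{2(n+1-c)}\,t\Big(1+\frac{t^2}{12}\Big)\ge\frac{16}9\,t\Big(1+\frac{t^2}{12}\Big).$$
Together with (B.3), this yields
$$\log\frac{f_U(t)}{f_U(-t)}\ge\frac{4t}9+\frac{4t^3}{27}\ge\frac{5t}{12}+\frac{t^2}{30},$$
where the last step holds because $1/36-t/30+4t^2/27>0$. In view of (B.4),
$$f_U(-t)\int_{-t}^0f_A\le f_U(t)\int_0^tf_A\qquad\text{for all }t>0.$$
Integration over $t$ proves (B.2). ∎
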